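\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Controls with prescribed switching sequences]
{Bang-bang solutions with prescribed infinite switching sequences for self-adjoint parabolic problems with scalar control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

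\begin{abstract}
We consider terminal tracking problems for self-adjoint parabolic equations with one box-constrained scalar control, and ask which sequences $t_k\uparrow T$ are the switching points of the optimal control for some unattainable target in the closure of the reachable space. The condition $\sum_k(T-t_k)<\infty$ is always necessary. We prove that it is sufficient if and only if the associated wave equation is not approximately controllable on that space in arbitrarily short time. This determines all switching sequences for the heat equation on a bounded Lipschitz domain of any dimension with any nonzero Neumann or Robin actuator in $L^2$. For simple eigenvalues $\lambda_n\sim\Lambda n^a$ with $a>2$, we find the critical rate $T-t_k=c_a\Lambda^{-1}k^{1-a}$ with an explicit constant $c_a$. Sequences that exceed this rate by a fixed factor never occur. All sequences that stay below it by a fixed factor do occur, provided that the numbers $\lambda_n^{1/a}$ are separated and the actuator coefficients decay at most subexponentially.
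\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

The subject of this paper is the location of the switching points of solutions of
\begin{equation}
\label{eq:P}
\tag{P}
\left.
\begin{aligned}
\text{Minimize } & \tfrac12\|y(T)-y_d\|_H^2\\
\text{w.r.t.\ } & y\in C([0,T];H),\quad u\in L^\infty(0,T),\\
\text{s.t.\ } & y'+Ay=b\,u \text{ in }(0,T),\quad y(0)=0,\\
\text{and } & -1\le u\le 1\text{ a.e.\ in }(0,T).
\end{aligned}
~~\right\}
\end{equation}
Our standing assumptions are that $T>0$; that $A$ is a self-adjoint, nonnegative operator on a real Hilbert space $H$; that the actuator $b$ is a nonzero element of $D(A^\sigma)^*$ for some $\sigma\in[0,1)$; and that $y_d$ lies in the closure $H_b$ of the space of terminal states generated by controls in $L^\infty(0,T)$. The last assumption is a normalization, since a component of $y_d$ orthogonal to $H_b$ only adds a constant to the objective. States are understood as mild solutions.

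If the optimal value of \eqref{eq:P} is positive, then the optimal control is unique, takes only the values $\pm1$, and has no accumulation point of switches before $T$; see Proposition~\ref{prop:bang}. Let us call $0<t_1<t_2<\ldots$ a \emph{terminal sequence} if $t_k\to T$. We call it a \emph{switching sequence} if, for some $y_d\in H_b$, the optimal value is positive and the optimal control switches exactly at the points $t_k$. Our aim is to decide which terminal sequences are switching sequences.

We first recall what is known. The bang-bang principle for parabolic boundary control is classical; see \cite{Glashoff} and \cite[Section 3.2.4]{TroeltzschBook}. The number and the location of switches are studied, among others, in \cite{Dhamo,Karafiat,Qin,TroeltzschWachsmuth}. The two works closest to ours concern the heat equation on an interval. Tr\"oltzsch \cite{Troeltzsch2023} showed how to prescribe finitely many switching points. Christof \cite{Christof} proved that a switching sequence exists, i.e., that \emph{chattering} is possible. His proof builds a power series with the exponents $m^2$ and infinitely many sign changes. As he points out, this construction does not allow one to choose the switching points, and he leaves its extension to other control problems open.

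We show that the answer depends on the wave equation $z''+Az=b\,u$. Our results are the following.
\begin{enumerate}[label=\Alph*)]
\item Every switching sequence satisfies
\begin{equation}
\label{eq:sum}
\sum_{k=1}^\infty (T-t_k)<\infty .
\end{equation}
All terminal sequences with \eqref{eq:sum} are switching sequences if and only if there is a positive time in which the wave equation is not approximately controllable on $H_b\times H_b$ (Theorem~\ref{th:main}).
\item Since waves travel at finite speed, \eqref{eq:sum} characterizes the switching sequences of the heat equation with Lipschitz conductivity and Neumann or Robin conditions on every bounded Lipschitz domain in $\R^d$. The actuator may be any nonzero $L^2$-profile on the boundary, or any nonzero $L^2$-profile in the interior that vanishes on some ball (Corollary~\ref{cor:heat}).
\item If $A$ has an eigenbasis with simple eigenvalues $\lambda_n\sim\Lambda n^a$, $a>2$, as is typical for equations of higher order on an interval, then the relevant quantity is $\Lambda k^{a-1}(T-t_k)$. Its critical value is
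\begin{equation}
\label{eq:ca}
c_a:=\frac{\pi}{a}\left(\frac{a-1}{a}\cos\frac{\pi}{2(a-1)}\right)^{a-1}.
\end{equation}
A limit inferior above $c_a$ is impossible. A limit superior below $c_a$ is sufficient if the numbers $\lambda_n^{1/a}$ are separated and the coefficients of $b$ satisfy $\ln|b_n|=o(n)$ (Theorem~\ref{th:higher}). We do not decide the cases in between.
\end{enumerate}
In the setting of B), the possible switching sequences thus depend neither on the dimension nor on the domain nor on the actuator. We also find that $1/4$ is the exact threshold for the Sobolev regularity of the optimal controls (Corollary~\ref{cor:sobolev}), and we obtain a version of the power series in \cite{Christof} with prescribed sign changes and absolutely summable coefficients (Corollary~\ref{cor:power}).

The obstacle in proving such statements is that a switching function is the Laplace transform of a measure carried by the spectrum of $A$. Multiplying it by a Blaschke product creates the desired zeros but destroys this property. Moreover, for a general domain and actuator, there are no usable formulas for the spectral data. We therefore proceed as follows:
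\begin{enumerate}[label=\roman*)]
\item We prove a comparison principle. If one switching function has zeros $s_k'\downarrow0$, where $s=T-t$, then every sequence $s_k\downarrow 0$ with $s_k\le s_k'$ for large $k$ is the exact set of sign changes of another one. It is thus enough to produce many zeros, wherever they lie.
\item From a wave that stays invisible to the actuator for a short time, we build a switching function that is orthogonal to a suitable family of exponentials. The Tur\'an--Nazarov inequality forces it to have as many zeros as we need.
\item If there is no such wave, we use clusters of small total size to build a summable sequence on which no nontrivial switching function vanishes.
\item For $\lambda_n\sim\Lambda n^a$, we construct two functions that oscillate at almost the critical rate. One is a switching function. The other one is orthogonal to all switching functions with the same sign changes and so excludes them.
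\end{enumerate}

Several ingredients are borrowed. The passage from an adjoint state to a target is that of \cite{Christof,Troeltzsch2023}. The finite-dimensional monotonicity behind i) is a case of Smith's improvement theorem \cite{Smith}. The multipliers in ii) are of a kind familiar from M\"untz approximation \cite{Luxemburg}, and the idea that orthogonality causes oscillation goes back to Sturm and Hurwitz; cf.\ \cite{Eremenko}. The equivalence of Gaussian bounds and finite propagation speed, which underlies iii), can be found in \cite{Sikora}, and the use of waves in parabolic control goes back to Russell \cite{Russell}. Result A) can be read as a M\"untz--Sz\'asz theorem for general measures that characterizes those of positive exponential type; see \cite{BorichevSodin,Poltoratski} for the type problem. Result C) is a counterpart for the Laplace transform of the density thresholds for Fourier uniqueness in \cite{KNS}. Uniqueness sets in the disc for power series with restricted exponents are studied in \cite{Miheisi}.

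The paper is organized as follows. Section~\ref{sec:2} fixes the notation. Sections~\ref{sec:3}, \ref{sec:4}, and \ref{sec:5} carry out step i), steps ii) and iii), and step iv), respectively, and make no reference to control theory. In Section~\ref{sec:6}, we return to \eqref{eq:P} and prove the main results.

\section{Basic notation}
\label{sec:2}

Throughout, $\mu$ is a nonnegative Borel measure on $[0,\infty)$ such that
\begin{equation}
\label{eq:growth}
\int(1+\lambda)^{-\nu}\dd\mu(\lambda)<\infty\qquad\text{for some }\nu\in\N .
\end{equation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of the real space $L^2(\mu)$, and we set $e_s(\lambda):=\e^{-s\lambda}$. For $w\in L^2(\mu)$, $\re s>0$, and $\re\zeta>0$, we define
\[
f_w(s):=\int \e^{-s\lambda}w(\lambda)\dd\mu(\lambda),
\qquad
F_w(\zeta):=(1+\zeta)^{-\nu}f_w\Big(\frac1{1+\zeta}\Big).
\]
Both functions are holomorphic. By the uniqueness theorem for the Laplace transform, they vanish identically only if $w=0$. For real $\varphi\in C_c^\infty(\R)$, we put
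\[
\CC\varphi(\lambda):=\int_\R\varphi(\tau)\cos(\tau\sqrt\lambda)\dd\tau .
\]
This function decays faster than every power of $\lambda$ and hence belongs to $L^2(\mu)$.

A \emph{null sequence} is a strictly decreasing sequence with limit zero. The Lebesgue measure of a set $I$ is $|I|$, complex powers are principal values, and $C$ is a generic constant. We use \emph{Descartes' rule} in the following form \cite[Section 3.2]{BorweinErdelyi}: if $s_0>\ldots>s_n$, then the number of real zeros of a nontrivial real sum $\sum_{k=0}^n c_k\e^{-s_k\lambda}$, counted with multiplicity, is at most the number of sign changes of $c_0,\ldots,c_n$.

\section{A comparison principle for Laplace transforms}
\label{sec:3}

Our analysis of \eqref{eq:P} will lead to the following question:
\begin{equation}
\tag{Q}\label{eq:Q}
\left.
\parbox{\dimexpr\linewidth-6em}{\emph{Given a null sequence $\{s_k\}_{k\in\N}$, is there $w\in L^2(\mu)$ such that $f_w$ changes its sign at every $s_k$ and has no other zero in $(0,\infty)$?}}
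~~\right\}
\end{equation}
If so, we say that the sequence is \emph{realizable} and that $w$ realizes it. We begin with two classical restrictions on the zeros of $f_w$.

\begin{lemma}[Blaschke and Laguerre bounds]
\label{lem:basic}
Let $w\in L^2(\mu)\setminus\{0\}$.
\begin{enumerate}[label=\roman*)]
\item If $F_w$ vanishes at distinct points $\zeta_k>0$, then, with $C$ independent of $w$ and the $\zeta_k$,
\begin{equation}
\label{eq:blaschke}
|F_w(\zeta)|\le C\|w\|\prod_k\left|\frac{\zeta_k-\zeta}{\zeta_k+\zeta}\right|\qquad\text{for }\re\zeta>0 .
\end{equation}
In particular, every null sequence of zeros of $f_w$ is summable.
\item If $w$ is continuous and has $n<\infty$ zeros in $[0,\infty)$, then $f_w$ has at most $n$ zeros in $(0,\infty)$, counted with multiplicity.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, we have $\|e_r\|\le Cr^{-\nu/2}$ for $0<r\le1$. For $s=1/(1+\zeta)$, it holds that $|1+\zeta|^{-2}\le\re s\le1$, so
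\begin{equation}
\label{eq:absolute}
\int|\e^{-s\lambda}w(\lambda)|\dd\mu(\lambda)\le C\|w\|\,|1+\zeta|^\nu .
\end{equation}
Thus $|F_w|\le C\|w\|$, and division by Blaschke factors gives \eqref{eq:blaschke}. If $\zeta_k\to\infty$ and $\sum_k1/\zeta_k=\infty$, then the product vanishes identically, which is impossible. This proves i).

For ii), let $q$ be a polynomial whose zeros are simple and are the sign changes of $w$, normalized by $qw\ge0$. As $qw$ and $w$ have the same zeros, we get $q(-\partial_s)f_w(s)=\int e_s\,qw\dd\mu>0$. By Rolle's theorem, each first-order factor of $q(-\partial_s)$ lowers the number of zeros by at most one.
\end{proof}

The next theorem reduces \eqref{eq:Q} to a counting problem.

\begin{theorem}[Comparison principle]
\label{th:comparison}
Let $\{s_k\}_{k\in\N}$ and $\{s_k'\}_{k\in\N}$ be null sequences with $s_k\le s_k'$ for all large $k$. If there is $v\in L^2(\mu)\setminus\{0\}$ with $f_v(s_k')=0$ for all $k$, then $\{s_k\}_{k\in\N}$ is realizable.
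\end{theorem}

\begin{proof}
Since $f_v$ has infinitely many zeros, Descartes' rule shows that $\mu$ has infinite support. By the same rule, the functions $e_s$, $s>0$, are linearly independent in $L^2(\mu)$.
\smallskip

\emph{Step 1: Finitely many points.}
For $r_0>r_1>\ldots>r_n>0$, let
\[
\phi=e_{r_0}+\sum_{k=1}^nc_ke_{r_k}
\]
be the component of $e_{r_0}$ orthogonal to $e_{r_1},\ldots,e_{r_n}$. Then $f_\phi(r_k)=0$ for $k=1,\ldots,n$ and $f_\phi(r_0)=\|\phi\|^2>0$. By Descartes' rule, $\phi$ has at most $n$ zeros, and by Lemma~\ref{lem:basic}ii), it has at least as many as $f_\phi$. So both functions have exactly $n$ zeros, and those of $f_\phi$ are simple. It follows that
\begin{equation}
\label{eq:signs}
(-1)^kc_k>0\quad\text{and}\quad(-1)^kf_\phi'(r_k)<0\qquad\text{for }k=1,\ldots,n .
\end{equation}

The coefficients $c_k$ depend smoothly on the nodes. Because of the orthogonality relations, their derivatives do not contribute to the derivatives of $\|\phi\|^2$. Hence
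\begin{equation}
\label{eq:monotone}
\partial_{r_k}\|\phi\|^2=2c_kf_\phi'(r_k)<0\qquad\text{for }k=1,\ldots,n .
\end{equation}
The decreasing tuples form a convex set. Therefore, $\|\phi\|$ does not decrease when $r_1,\ldots,r_n$ are replaced by smaller nodes.

Next, $(\e^{-s}f_\phi)'=-\e^{-s}f_{(1+\lambda)\phi}$ has at most $n$ zeros by Lemma~\ref{lem:basic}ii). By Rolle's theorem, it has one in each of the $n$ intervals $I_0:=(r_1,\infty)$ and $I_k:=(r_{k+1},r_k)$, $1\le k<n$. Together with \eqref{eq:signs}, this shows that $(-1)^k\e^{-s}f_\phi(s)$ is positive and quasiconcave on $I_k$ for $0\le k<n$.
\smallskip

\emph{Step 2: The case $s_k\le s_k'$ for all $k$.}
Fix $r_0>s_1'$ with $f_v(r_0)\ne0$. Let $\phi_n$ and $\tilde\phi_n$ be the functions from Step 1 for the nodes $s_1,\ldots,s_n$ and $s_1',\ldots,s_n'$. From \eqref{eq:monotone} and $(v,\tilde\phi_n)=f_v(r_0)$, we obtain
\[
\|\phi_n\|\ge\|\tilde\phi_n\|\ge|f_v(r_0)|/\|v\|>0 .
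\]
The $\phi_n$ are the projections of $e_{r_0}$ onto a decreasing family of closed subspaces. They thus converge in $L^2(\mu)$ to some $w\ne0$. The function $f_w$ vanishes at all $s_k$, and $(-1)^k\e^{-s}f_w(s)$ is nonnegative and quasiconcave on each interval $I_k$ formed with the nodes $s_k$. If it had a zero in $I_k$, it would vanish identically on one side of this zero, which contradicts $f_w\not\equiv0$. Hence $w$ realizes $\{s_k\}_{k\in\N}$.
\smallskip

\emph{Step 3: The case $s_k\le s_k'$ for $k>K$.}
Set $s_k'':=\min(s_k,s_k')$. By Step 2, each of the sequences $\{s_{k+j}''\}_{k\in\N}$, $j=0,\ldots,K$, is realized by some $w_j$. These $K+1$ functions are linearly independent because $f_{w_j}(s_j'')\ne0=f_{w_i}(s_j'')$ for $i<j$. All $f_{w_j}$ vanish at the points $s_k$, $k>K$, and a nontrivial linear combination also vanishes at $s_1,\ldots,s_K$. Applying Step 2 to this combination, with $s_k'=s_k$, finishes the proof.
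\end{proof}

\section{An auxiliary result on summable sequences}
\label{sec:4}

We now determine the measures for which all summable null sequences are realizable. The decisive condition is
\begin{equation}
\tag{W}\label{eq:W}
\exists\,L>0,\ v\in L^2(\mu)\setminus\{0\}:\qquad (v,\CC\varphi)=0\quad\forall\varphi\in C_c^\infty(-L,L).
\end{equation}
In the terminology of \cite{BorichevSodin}, it says that the symmetrized image of $\mu$ under $\lambda\mapsto\sqrt\lambda$ has positive type.

We need three known results. The first two concern real sums $p(s)=\sum_jc_j\e^{-x_js}$ with at most $n$ terms and exponents $x_j\ge0$. There is an absolute constant $C_0\ge1$ such that
\begin{align}
|p(s)|&\le(C_0s/r)^n\max_{[0,r]}|p| &&\text{for }s\ge r>0,\label{eq:turan}\\
\sup_I|p|&\le\e^{|I|\max_jx_j}\big(C_0|I|/|\mathcal E|\big)^n\sup_{\mathcal E}|p| &&\text{for }\mathcal E\subset I,\ |\mathcal E|>0,\label{eq:nazarov}
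\end{align}
where $I$ is a bounded interval and $\mathcal E$ is measurable. These are Tur\'an's first main theorem \cite{Turan} and Nazarov's inequality \cite{Nazarov}. The third result is the Ahlfors--Heins theorem \cite{AhlforsHeins}, \cite[Section 7.2]{Boas}: if $F\not\equiv0$ is bounded and holomorphic in the right half-plane, then $x^{-1}\ln|F(x)|$ has a finite limit as $x\to\infty$ outside of a set $Z$ with $\int_Z\mathrm dx/x<\infty$.

\begin{lemma}[Vanishing moments force sign changes]
\label{lem:oscillation}
Let $\{\varepsilon_k\}_{k\in\N}$ be a summable null sequence with $\varepsilon_k\ge k^{-3/2}$, and set $x_k:=\varepsilon_k^{-2}$. Let $f\not\equiv0$ be holomorphic and bounded in the right half-plane and real on $(0,\infty)$. Suppose that, for some $\ell>0$ and $k_0\in\N$,
\begin{equation}
\label{eq:moments}
|f(s)|\le\e^{-\ell/s}\quad\forall s>0,
\qquad
\int_0^\infty f(s)\e^{-x_ks}\dd s=0\quad\forall k\ge k_0 .
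\end{equation}
Then there is $\delta>0$ such that $f$ has at least $n$ sign changes in $(\delta\varepsilon_{2n},1)$ for all large $n$.
\end{lemma}

\begin{proof}
We apply the Ahlfors--Heins theorem to $f(1/\zeta)$. This gives $K\ge1$ such that
\begin{equation}
\label{eq:lower}
|f(s)|\ge\e^{-K\ell/(4s)}
\end{equation}
for all small $s>0$ outside of a set $Z$ with $\int_Z\mathrm ds/s<\infty$. Define $\delta:=(\ell/(8K))^{1/2}$ and $r:=\delta\varepsilon_{2n}$. A summable decreasing sequence satisfies $k\varepsilon_k\to0$. Thus $nr\to0$ as $n\to\infty$, and for large $n$ we have
\begin{equation}
\label{eq:scales}
1/r\le Cn^{3/2},\qquad x_n\ge n^2,\qquad 2Krx_{2n}=\ell/(4r).
\end{equation}

Suppose that $n$ is large and that $f$ has only $j<n$ sign changes in $(r,1)$. Choose a nontrivial real sum
\[
p(s)=\sum_{k=n}^{n+j}c_k\e^{-x_ks}
\]
that vanishes at these $j$ points. By Descartes' rule, they are simple zeros of $p$, and there are no others. We may therefore assume that $pf\ge0$ on $(r,1)$ and that $\max_I|p|=1$ for $I:=[0,2Kr]$.

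We first show that $pf$ is small. Applying \eqref{eq:turan} to $\e^{x_ns}p(s)$ and using \eqref{eq:scales}, we obtain, for large $n$,
\[
|p(s)|\le(C_0s/r)^n\e^{-x_n(s-r)}\le\e^{-n^2s/2}\qquad\forall s\ge1 .
\]
Since $\int_0^\infty pf\dd s=0$ by \eqref{eq:moments}, it follows that
\begin{equation}
\label{eq:J}
J:=\int_r^1|pf|\dd s\le\int_0^r|pf|\dd s+\int_1^\infty|pf|\dd s\le\e^{-\ell/r}+\e^{-n^2/2}\le2\e^{-\ell/r}.
\end{equation}

Now consider the interval $[Kr,2Kr]\subset[r,1]$. Its intersection with $Z$ has measure at most $Kr/4$ for large $n$. So does the subset on which $|pf|>4J/(Kr)$. The remaining set $\mathcal E$ satisfies $|\mathcal E|\ge|I|/4$. By \eqref{eq:lower} and \eqref{eq:J},
\[
\sup_{\mathcal E}|p|\le\frac{4J}{Kr}\,\e^{\ell/(4r)}\le\frac8r\,\e^{-3\ell/(4r)} .
\]
Inequality \eqref{eq:nazarov} and the last identity in \eqref{eq:scales} now yield
\[
1=\max_I|p|\le\frac8r\,(4C_0)^n\,\e^{-\ell/(2r)} .
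\]
As $nr\to0$, the right-hand side tends to zero. This is a contradiction for large $n$.
\end{proof}

Condition \eqref{eq:W} provides functions to which this lemma applies.

\begin{lemma}[Creation of vanishing moments]
\label{lem:multiplier}
Suppose that \eqref{eq:W} holds and that $\{\varepsilon_k\}_{k\in\N}$ is as in Lemma~\ref{lem:oscillation}. Then there is $w\in L^2(\mu)$ such that $f=f_w$ satisfies all assumptions of that lemma.
\end{lemma}

\begin{proof}
Let $L$ and $v$ be as in \eqref{eq:W}. The even entire function
\[
m(\omega):=(1+\omega^2)\Big(\frac{\sin2\omega}{2\omega}\Big)^2=\cos^2\omega\,\Big(\frac{\sin^2\omega}{\omega^2}+\sin^2\omega\Big)
\]
has exponential type four and satisfies $m(0)=1$, $m(\pm\ii)=0$, and $0\le m\le1$ on $\R$. Hence $|m(\omega)|\le\e^{4|\im\omega|}$ by the Phragm\'en--Lindel\"of principle. Take an even mollifier $\psi\in C_c^\infty(-L/4,L/4)$ with $v\,\CC\psi\ne0$, and set
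\[
M(\omega):=\int_\R\psi(\tau)\cos(\tau\omega)\dd\tau\cdot\prod_{k\ge k_0}m(\varepsilon_k\omega),
\qquad
w(\lambda):=M(\sqrt\lambda)\,v(\lambda).
\]
The product converges locally uniformly and tends to one as $k_0\to\infty$. We can thus fix $k_0$ such that $w\ne0$ and $4\sum_{k\ge k_0}\varepsilon_k\le L/4$. We have $w\in L^1(\mu)\cap L^2(\mu)$, and we scale $v$ such that $\int|w|\dd\mu=1$. Then $|f_w|\le1$ in the right half-plane.

By the Paley--Wiener theorem, the entire functions
\[
M(\omega)\cos(\tau\omega),\quad|\tau|\le L/2,
\qquad\text{and}\qquad
\frac{M(\omega)}{\omega^2+x_k},\quad k\ge k_0,
\]
are Fourier transforms of even real functions in $C_c^\infty(-L,L)$. For the second family, \eqref{eq:W} and Fubini's theorem give
\[
\int_0^\infty f_w(s)\e^{-x_ks}\dd s=\int\frac{w(\lambda)}{\lambda+x_k}\dd\mu(\lambda)=0 .
\]
For the first family, \eqref{eq:W} shows that $h(\tau):=\int\cos(\tau\sqrt\lambda)\,w(\lambda)\dd\mu(\lambda)$ vanishes on $[-L/2,L/2]$. Since $|h|\le1$, the Gaussian tail bound implies
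\[
|f_w(s)|=\left|\frac1{\sqrt{4\pi s}}\int_\R\e^{-\tau^2/(4s)}h(\tau)\dd\tau\right|\le\e^{-L^2/(16s)} .
\]
This is \eqref{eq:moments} with $\ell=L^2/16$.
\end{proof}

For the necessity of \eqref{eq:W}, we have to reverse the last estimate.

\begin{lemma}[From Gaussian decay to \eqref{eq:W}]
\label{lem:gap}
Let $v\in L^2(\mu)$ and $\theta>0$ satisfy $|F_v(\zeta)|\le C\e^{-\theta\re\zeta}$ for $\re\zeta>0$. Then $(v,\CC\varphi)=0$ for all $\varphi\in C_c^\infty(-\sqrt\theta,\sqrt\theta)$.
\end{lemma}

\begin{proof}
We may assume that $\varphi$ is even. By Whitney's theorem \cite{Whitney}, we can then write $\varphi(\tau)=\chi(\tau^2)$ with $\chi\in C_c^\infty(-\infty,\theta)$. The function $X(\eta):=\int_\R\chi(\xi)\e^{\eta\xi}\dd\xi$ satisfies $|X(\eta)|\le C|\eta|^{-\nu-2}\e^{\theta\re\eta}$ for $\re\eta\ge1$. For every $c\ge1$, Fourier inversion gives
\[
\varphi(\tau)=\frac1{2\pi\ii}\int_{\re\eta=c}X(\eta)\e^{-\eta\tau^2}\dd\eta .
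\]
We take the cosine transform and integrate against $v\dd\mu$, which is permitted by \eqref{eq:absolute}. The result is
\[
(v,\CC\varphi)=\frac1{2\pi\ii}\int_{\re\eta=c}X(\eta)\sqrt{\pi/\eta}\;(4\eta)^\nu F_v(4\eta-1)\dd\eta .
\]
The right-hand side is $O(\e^{-3\theta c})$, and we let $c\to\infty$.
\end{proof}

\begin{theorem}[Solution of \eqref{eq:Q} under \eqref{eq:W}, and necessity of \eqref{eq:W}]
\label{th:summable}
Let $\mu$ satisfy \eqref{eq:growth}.
\begin{enumerate}[label=\roman*)]
\item If \eqref{eq:W} holds, then a null sequence is realizable if and only if it is summable.
\item If \eqref{eq:W} fails, then every interval $(0,T)$ contains a summable null sequence that is not realizable.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Realizable sequences are summable by Lemma~\ref{lem:basic}. Conversely, let $\{s_k\}_{k\in\N}$ be a summable null sequence and put $y_j:=s_{\lceil j/2\rceil}+j^{-3/2}$. Then $\sum_jj(y_j-y_{j+1})=\sum_jy_j<\infty$. We can thus choose $1\le\kappa_j\uparrow\infty$ with $\sum_j\kappa_jj(y_j-y_{j+1})<\infty$. The numbers
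\[
\varepsilon_k:=\sum_{j\ge k}\kappa_j(y_j-y_{j+1})\ge\kappa_ky_k
\]
form a summable null sequence with $\varepsilon_k\ge k^{-3/2}$ and $\varepsilon_{2k}/s_k\to\infty$. Let $w$ be given by Lemma~\ref{lem:multiplier}, and let $s_1'>s_2'>\ldots$ be the zeros of $f_w$ in $(0,1)$. Lemma~\ref{lem:oscillation} shows that $s_n'\ge\delta\varepsilon_{2n}\ge s_n$ for large $n$. The claim now follows from Theorem~\ref{th:comparison}.

ii) For $\theta>0$ and $n\in\N$, consider the cluster
\[
S_{\theta,n}:=\{(1+j/\theta)^{-1}\mid j=n+1,\ldots,2n\}.
\]
Its elements are smaller than $\theta/n$, so their sum is at most $\theta$. Let $\Pi_{\theta,n}$ be the orthogonal projection onto $\{e_s\mid s\in S_{\theta,n}\}^\perp$. Fix $\theta$ and $w\in L^2(\mu)$, and let $v$ be a weak accumulation point of $\Pi_{\theta,n}w$ for $n\to\infty$. By \eqref{eq:blaschke},
\[
|F_v(\zeta)|\le C\|w\|\lim_{n\to\infty}\prod_{j=n+1}^{2n}\left|\frac{j-\theta\zeta}{j+\theta\zeta}\right|
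=C\|w\|\,\e^{-(2\ln2)\theta\re\zeta}.
\]
Since $2\ln2>1$ and \eqref{eq:W} fails, Lemma~\ref{lem:gap} gives $v=0$. Consequently,
\[
\|\Pi_{\theta,n}w\|^2=(\Pi_{\theta,n}w,w)\to0\qquad\text{as }n\to\infty .
\]

Let $\{w_i\}_{i\in\N}$ be dense in $L^2(\mu)$ and set $\theta_j:=2^{-j}$. Choose $n_j$ such that $S_{\theta_j,n_j}\subset(0,T)$ and $\|\Pi_{\theta_j,n_j}w_i\|\le1/j$ for all $i\le j$. The union of these clusters can be arranged as a summable null sequence. If $f_w$ vanishes on it, then
\[
|(w,w_i)|=|(w,\Pi_{\theta_j,n_j}w_i)|\le\|w\|/j\qquad\forall j\ge i,
\]
and so $w=0$. The sequence is therefore not realizable.
\end{proof}

\section{An auxiliary result on sparse Dirichlet series}
\label{sec:5}

In this section, the measure in \eqref{eq:growth} has the form
\begin{equation}
\label{eq:sparse}
\mu=\sum_{n=1}^\infty b_n^2\,\delta_{\lambda_n},\qquad0\le\lambda_1<\lambda_2<\ldots,\qquad\frac{\lambda_n}{n^a}\to\Lambda\in(0,\infty),\qquad a>2 .
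\end{equation}
For the existence part, we will also require that
\begin{equation}
\label{eq:regular}
\inf_n\big(\lambda_{n+1}^{1/a}-\lambda_n^{1/a}\big)>0,\qquad b_n\ne0\ \ \forall n\in\N,\qquad\ln|b_n|=o(n).
\end{equation}
Scaling the $\lambda_n$ rescales the variable $s$, and adding one to all $\lambda_n$ multiplies $f_w$ by $\e^{-s}$. In the constructions and proofs below, we may thus assume that $\Lambda=1$ and $\lambda_1>0$. We write $\rho:=1/(a-1)\in(0,1)$.

Let us recall the asymptotics of canonical products \cite[Chapters I and II]{Levin}. Suppose that $0<x_1<x_2<\ldots$ and $k/x_k^\beta\to\Delta\in(0,\infty)$ with $0<\beta<1$. Then
\begin{equation}
\label{eq:levin}
\log\prod_{k=1}^\infty\Big(1+\frac z{x_k}\Big)=\frac{\pi\Delta}{\sin\pi\beta}\,z^\beta+o(|z|^\beta)\qquad\text{as }|z|\to\infty,
\end{equation}
uniformly in $|\arg z|\le\pi-\epsilon$ for each $\epsilon>0$. For the real parts, \eqref{eq:levin} holds with ``$\le$'' uniformly in $|\arg z|\le\pi$. If $\inf_k(x_{k+1}^\beta-x_k^\beta)>0$, then it holds for the real parts with equality outside of the discs $|z+x_k|<\epsilon x_k^{1-\beta}$, which are disjoint for small $\epsilon$.

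For a real parameter $\gamma$ close to zero, put $q:=\cos(\pi/a)+(\gamma/\pi)\sin(\pi/a)>0$ and
\[
E(\lambda):=\prod_{n=1}^\infty\Big(1-\frac\lambda{\lambda_n}\Big),\qquad
Q(\lambda):=\prod_{k=1}^\infty\Big(1+\frac{q^a\lambda}{k^a}\Big),\qquad
R:=\frac QE .
\]
By \eqref{eq:levin}, we have
\begin{equation}
\label{eq:R}
\log R(\lambda)=(\gamma+\ii\pi)\lambda^{1/a}+o(|\lambda|^{1/a})\qquad\text{for }\epsilon\le\arg\lambda\le\pi-\epsilon,
\end{equation}
and the resulting upper bound for $\ln|R|$ remains valid up to $\arg\lambda=\pi$. The phase
\[
\Psi(z):=(\gamma+\ii\pi)z^{1/a}-z
\]
has the nondegenerate critical point $z_0:=((\gamma+\ii\pi)/a)^{1+\rho}$. We define
\[
\vartheta:=\arg z_0=(1+\rho)\arg(\gamma+\ii\pi),\qquad D(\gamma):=\frac{\im z_0}{\pi\rho}.
\]
For $\gamma=0$, we get $\vartheta=(1+\rho)\pi/2\in(\pi/2,\pi)$ and $D(0)^{a-1}=c_a$ with $c_a$ from \eqref{eq:ca}.

We use two paths through $z_0$. The path $\Gamma_1$ is the ray $\{tz_0\mid t\ge0\}$, oriented outwards. The path $\Gamma_2$ starts at $-|z_0|$, follows the circle $|z|=|z_0|$ clockwise to the argument $\vartheta_1:=\pi a/(2a+2)<\pi/2$, and then runs radially to infinity. For $s>0$, we set
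\[
G_1(s):=\int_{\Gamma_1}\frac{\e^{s\lambda}}{R(\lambda)}\dd\lambda,\qquad
G_2(s):=\int_{s^{-1-\rho}\Gamma_2}\e^{-s\lambda}R(\lambda)\dd\lambda,\qquad
g_j:=\im G_j .
\]

\begin{lemma}[Two oscillating functions]
\label{lem:saddle}
Let $|\gamma|$ be sufficiently small. Then, for $j=1,2$, the sign changes of $g_j$ in $(0,1)$ form a null sequence whose $k$-th element is asymptotic to $(D(\gamma)/k)^{a-1}$. Moreover, $g_1$ has only finitely many zeros in $[1,\infty)$, and
\begin{equation}
\label{eq:G1abs}
\ln\int_{\Gamma_1}\Big|\frac{\e^{s\lambda}}{R(\lambda)}\Big|\,|\mathrm d\lambda|\le\big(\pi D(\gamma)\tan(\vartheta-\pi/2)+o(1)\big)s^{-\rho}\qquad\text{as }s\to0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The paths.}
We claim that $(-1)^j\re\Psi$ attains its maximum over $\Gamma_j$ only at $z_0$, that its second derivative along the path is negative there, and that it decreases linearly at infinity. For $j=1$, this follows from $\Psi(tz_0)=z_0(at^{1/a}-t)$ and $\re z_0<0$. The maximum is
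\begin{equation}
\label{eq:max1}
|\re z_0|/\rho=\pi D(\gamma)\tan(\vartheta-\pi/2).
\end{equation}
For $j=2$ and $\gamma=0$, we compute
\[
\frac{\mathrm d}{\mathrm d\theta}\re\Psi\big(|z_0|\e^{\ii\theta}\big)=|z_0|\big(\sin\theta-\cos(\theta/a)\big).
\]
This expression is positive on $(\vartheta_1,\vartheta)$, negative on $(\vartheta,\pi]$, and has a simple zero at $\vartheta$. On the radial part of $\Gamma_2$, both terms of $\re\Psi$ decrease. This proves the claim for $\gamma=0$. As $z_0$ is a critical point for every $\gamma$, it persists for small $|\gamma|$ by continuity.
\smallskip

\emph{Step 2: The limit $s\to0$.}
Put $x:=s^{-\rho}$ and substitute $\lambda=x^az=s^{-1-\rho}z$. The integrand of $G_j$ becomes $x^a\exp((-1)^jx\Psi_x(z))$, where
\[
\Psi_x(z):=x^{-1}\log R(x^az)-z .
\]
By \eqref{eq:R}, $\Psi_x\to\Psi$ uniformly in a complex neighborhood of $z_0$, and
\begin{equation}
\label{eq:phase}
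(-1)^j\re\Psi_x(z)\le(-1)^j\re\Psi(z)+o(1)\,(1+|z|^{1/a})\qquad\text{uniformly on }\Gamma_j .
\end{equation}
Together with \eqref{eq:max1}, this gives \eqref{eq:G1abs}.

By Hurwitz's theorem, $\Psi_x$ has a critical point $z_x$ with $z_x\to z_0$. We translate a short, fixed piece of $\Gamma_j$ around $z_0$ by $z_x-z_0$ and reconnect it by two segments. The derivatives of $\Psi_x$ converge to those of $\Psi$ near $z_0$. Hence $(-1)^j\re(\Psi_x(z)-\Psi_x(z_x))\le-c|z-z_x|^2$ on the translated piece, with $c>0$ independent of large $x$. By Step 1 and \eqref{eq:phase}, the contribution of the rest of the path is exponentially smaller. Laplace's method thus yields
\[
\int_{\Gamma_j}z^l\,\e^{(-1)^jx\Psi_x(z)}\dd z=\big(C_jz_0^l+o(1)\big)\,x^{-1/2}\,\e^{(-1)^jx\Psi_x(z_x)},\qquad l=0,1,
\]
with constants $C_j\ne0$. It follows that $G_j(s)\ne0$ for small $s$ and that
\begin{equation}
\label{eq:logder}
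G_j'(s)/G_j(s)=(-1)^{j+1}(z_0+o(1))\,s^{-1-\rho}.
\end{equation}
Here we used that, by Cauchy's theorem, the motion of the path enters $G_2'$ only through a boundary term at the initial point. This term is exponentially smaller by \eqref{eq:phase}.

Taking imaginary parts in \eqref{eq:logder}, we see that a continuous branch of $\arg G_j(s)$ is strictly monotone for small $s$ and that its modulus is asymptotic to $\pi D(\gamma)s^{-\rho}$. The function $g_j$ changes its sign exactly when this argument passes a multiple of $\pi$. Since $g_j$ is real analytic on $(0,\infty)$, the first assertion follows.
\smallskip

\emph{Step 3: The limit $s\to\infty$.}
The number $2\ii g_1(s)$ is the integral of $\e^{s\lambda}/R(\lambda)$ over the wedge $\Gamma$ that consists of the reflection of $\Gamma_1$ in the real axis, oriented inwards, and of $\Gamma_1$. We translate $\Gamma$ to the left until its vertex lies between the first two zeros $-q^{-a}$ and $-(2/q)^a$ of $Q$. The residue theorem gives $g_1(s)=(c+o(1))\e^{-s/q^a}$ with $c\ne0$. So $g_1$ has no large zeros.
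\end{proof}

\begin{theorem}[The critical constant in \eqref{eq:Q}]
\label{th:sparse}
Let $\mu$ satisfy \eqref{eq:growth} and \eqref{eq:sparse}, and let $\{s_k\}_{k\in\N}$ be a null sequence.
\begin{enumerate}[label=\roman*)]
\item If $\liminf_k\Lambda k^{a-1}s_k>c_a$, then the sequence is not realizable.
\item If $\limsup_k\Lambda k^{a-1}s_k<c_a$ and \eqref{eq:regular} holds, then it is realizable.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Choose a small $\gamma>0$ such that $D:=D(\gamma)$ satisfies $D^{a-1}<\liminf_kk^{a-1}s_k$. By Lemma~\ref{lem:saddle}, the sign changes of $g_1$ in $(0,\infty)$ form a null sequence $s_k^*\sim(D/k)^{a-1}$. In particular, $s_k^*\le s_k$ for large $k$. Suppose that $\{s_k\}_{k\in\N}$ is realizable. By Theorem~\ref{th:comparison}, some $w$ then realizes $\{s_k^*\}_{k\in\N}$. The product $f_wg_1$ is not identically zero and does not change its sign. We will show that its integral vanishes.

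We apply \eqref{eq:blaschke} with the points $\zeta_k=1/s_k^*-1$ for which $s_k^*<1$. They satisfy $k/\zeta_k^\rho\to D$. Estimating the numerator and the denominator by \eqref{eq:levin}, we get
\[
\ln|f_w(s)|\le\Big(\pi D\,\frac{\cos\pi\rho-1}{\sin\pi\rho}+o(1)\Big)s^{-\rho}=-\big(\pi D\tan(\pi\rho/2)+o(1)\big)s^{-\rho}
\]
as $s\to0$. Since $\gamma>0$, we have $\vartheta-\pi/2<\pi\rho/2$. The decay of $f_w$ therefore beats the growth in \eqref{eq:G1abs}. For $s\to\infty$, we have $f_w(s)=O(\e^{-\lambda_1s})$. Fubini's theorem thus gives
\begin{equation}
\label{eq:pairing}
2\ii\int_0^\infty f_wg_1\dd s=\int_\Gamma\frac{\Phi(\lambda)E(\lambda)}{Q(\lambda)}\dd\lambda,
\qquad
\Phi(\lambda):=\int_0^\infty f_w(s)\e^{s\lambda}\dd s,
\end{equation}
with absolutely convergent integrals. Here $\Gamma$ is the wedge from the previous proof.

Write $f_w(s)=\sum_n\beta_n\e^{-\lambda_ns}$. By \eqref{eq:growth}, we have $\sum_n|\beta_n|\lambda_n^{-\nu}<\infty$. Termwise integration gives $\Phi^{(\nu)}(\lambda)=\nu!\sum_n\beta_n(\lambda_n-\lambda)^{-\nu-1}$ for $\re\lambda<\lambda_1$. Hence $\Phi$ differs by a polynomial from
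\[
\sum_{n=1}^\infty\frac{\beta_n(\lambda/\lambda_n)^\nu}{\lambda_n-\lambda}.
\]
As $|E(\lambda)/(1-\lambda/\lambda_n)|\le E(-|\lambda|)$, the product $\Phi E$ extends to an entire function bounded by $C\exp(C|\lambda|^{1/a})$. By \eqref{eq:levin}, $\Phi E/Q$ is holomorphic and obeys a bound of the same form in the sector $|\arg\lambda|\le\vartheta$, whose boundary is $\Gamma$. Since $\vartheta<\pi$ and $1/a<1/2$, Cauchy's theorem yields
\[
\int_\Gamma\frac{\Phi(\lambda)E(\lambda)}{Q(\lambda)}\,\e^{-\epsilon\sqrt\lambda}\dd\lambda=0\qquad\forall\epsilon>0 .
\]
Letting $\epsilon\to0$, we find by dominated convergence that both sides of the first identity in \eqref{eq:pairing} vanish. This is the desired contradiction.
\smallskip

ii) Choose $\gamma<0$ close to zero such that $D(\gamma)^{a-1}>\limsup_kk^{a-1}s_k$. By \eqref{eq:regular} and the last statement after \eqref{eq:levin}, we have $|R(\lambda)|\le C\exp(C|\lambda|^{1/a})$ outside of the discs $|\lambda-\lambda_n|<\epsilon\lambda_n^{1-1/a}$. On the boundary of the $n$-th disc, we have $\ln|R|\le\gamma n+o(n)$.

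The number $2\ii g_2(s)$ is the integral of $\e^{-s\lambda}R(\lambda)$ over a symmetric contour that surrounds the positive real axis clockwise. As $\vartheta_1<\pi/2$, we can close this contour by circular arcs that pass between the discs. This gives
\[
g_2(s)=\sum_{n=1}^\infty\beta_n\e^{-\lambda_ns},\qquad\beta_n:=-\pi\operatorname{Res}_{\lambda_n}R,\qquad|\beta_n|\le\e^{\gamma n+o(n)} .
\]
Since $\gamma<0$ and $\ln|b_n|=o(n)$, the formula $v(\lambda_n):=\beta_n/b_n^2$ defines an element of $L^2(\mu)$ with $f_v=g_2$. By Lemma~\ref{lem:saddle}, the sign changes $s_k'$ of $f_v$ in $(0,1)$ satisfy $s_k'\ge s_k$ for large $k$. It remains to invoke Theorem~\ref{th:comparison}.
\end{proof}

For power series, our findings take the following form.

\begin{corollary}[Power series with prescribed sign changes]
\label{cor:power}
Let $0<z_1<z_2<\ldots$ converge to one, and let $a\ge2$ be an integer. Consider real series $\sum_{m\ge1}\beta_mz^{m^a}$ with $\sum_m|\beta_m|<\infty$ that change their sign at every $z_k$ and have no other zero in $(0,1)$.
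\begin{enumerate}[label=\roman*)]
\item For $a=2$, such a series exists if and only if $\sum_k(1-z_k)<\infty$.
\item For $a\ge3$, such a series exists if $\limsup_kk^{a-1}(1-z_k)<c_a$, and there is none if $\liminf_kk^{a-1}(1-z_k)>c_a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute $z=\e^{-s}$, so that $s_k=-\ln z_k\sim1-z_k$. The nonexistence statements follow from Lemma~\ref{lem:basic} and Theorem~\ref{th:sparse}i) for $\mu=\sum_m\delta_{m^a}$.

For existence, we take $\mu=\sum_mm^{-2}\delta_{m^a}$. This measure is finite, so every $f_w$ has absolutely summable coefficients. If $a\ge3$, then Theorem~\ref{th:sparse}ii) applies. If $a=2$, let $\sum_{m\ge1}h_m\cos(m\tau)$ be a nonzero smooth function that vanishes near $\tau=0$. Then $v(m^2):=m^2h_m$ satisfies \eqref{eq:W}, and Theorem~\ref{th:summable}i) applies.
\end{proof}

\section{Construction of bang-bang solutions with prescribed switches}
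\label{sec:6}

We return to \eqref{eq:P} under the standing assumptions of Section~\ref{sec:1}. Write $b=(1+A)^\sigma b_0$ with $b_0\in H$, let $\mu_0$ be the spectral measure of $A$ associated with $b_0$, and put $\mathrm d\mu:=(1+\lambda)^{2\sigma}\mathrm d\mu_0$. Then \eqref{eq:growth} holds with $\nu=2$. By the spectral theorem, $w\mapsto w(A)b$ is an isometry from $L^2(\mu)$ into $H$. It maps $e_s$ to $\e^{-sA}b$, and we have
\begin{equation}
\label{eq:state}
y(T)=\int_0^Tu(T-s)\,\e^{-sA}b\dd s,\qquad\|\e^{-sA}b\|_H\le Cs^{-\sigma}\quad\forall s\in(0,T).
\end{equation}
If $w(A)b$ is orthogonal to all these terminal states, then $f_w=0$ on $(0,T)$ and hence $w=0$. The range of the isometry is therefore $H_b$, and we identify $H_b$ with $L^2(\mu)$ from now on.

\begin{proposition}[Bang-bang principle and reduction to \eqref{eq:Q}]
\label{prop:bang}
Problem \eqref{eq:P} has a solution $(\bar u,\bar y)$ for every $y_d\in H_b$. If the optimal value is positive, then $\bar u$ is unique and satisfies
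\begin{equation}
\label{eq:sign}
\bar u(t)=-\sgn f_w(T-t)\quad\text{a.e.\ in }(0,T),\qquad w:=\bar y(T)-y_d .
\end{equation}
A terminal sequence $\{t_k\}_{k\in\N}$ is a switching sequence if and only if $\{T-t_k\}_{k\in\N}$ is realizable.
\end{proposition}

\begin{proof}
Existence follows from \eqref{eq:state} and the weak-star compactness of the set of admissible controls. The optimal terminal state is unique by strict convexity. As \eqref{eq:P} is convex, an admissible pair $(\bar u,\bar y)$ with residual $w=\bar y(T)-y_d$ is optimal if and only if
\begin{equation}
\label{eq:VI}
\int_0^Tf_w(T-t)\,(u(t)-\bar u(t))\dd t\ge0\qquad\text{for all admissible }u .
\end{equation}
If $w\ne0$, then $f_w$ has only isolated zeros in $(0,\infty)$, and \eqref{eq:VI} is equivalent to \eqref{eq:sign}.

For a switching sequence, the points $T-t_k$ are zeros of $f_w$ by \eqref{eq:sign}. They thus form a realizable sequence by Theorem~\ref{th:comparison}. Conversely, let $w$ realize $\{T-t_k\}_{k\in\N}$. As in \cite{Christof,Troeltzsch2023}, we define $\bar u:=-\sgn f_w(T-\cdot)$, let $\bar y$ be its state, and put $y_d:=\bar y(T)-w\in H_b$. Then \eqref{eq:VI} holds, the optimal value is $\|w\|^2/2>0$, and $\bar u$ switches exactly at the points $t_k$.
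\end{proof}

To interpret condition \eqref{eq:W}, we consider the wave equation
\begin{equation}
\label{eq:wave}
z''+Az=b\,u,\qquad z(0)=z'(0)=0 .
\end{equation}
We call it \emph{approximately controllable in time} $\tau_0>0$ if the pairs $(z(\tau_0),z'(\tau_0))$ generated by controls $u\in C_c^\infty(0,\tau_0)$ are dense in $H_b\times H_b$.

\begin{lemma}[Meaning of \eqref{eq:W}]
\label{lem:wave}
Condition \eqref{eq:W} holds if and only if there is $\tau_0>0$ such that \eqref{eq:wave} is not approximately controllable in time $\tau_0$.
\end{lemma}

\begin{proof}
Write $\omega:=\sqrt\lambda$. By Duhamel's formula, the reachable pairs are
\begin{equation}
\label{eq:duhamel}
\int_0^{\tau_0}\chi(\tau)\Big(\frac{\sin\tau\omega}\omega,\ \cos\tau\omega\Big)\dd\tau,\qquad\chi=u(\tau_0-\cdot)\in C_c^\infty(0,\tau_0).
\end{equation}
If \eqref{eq:W} holds, then $(0,v)$ is orthogonal to all of them for $\tau_0=L$.

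Conversely, let $(v_0,v_1)\ne0$ be orthogonal to all of them for $\tau_0=4L$. Choose an even mollifier $\psi\in C_c^\infty(-L,L)$ such that $v_0\,\CC\psi$ and $v_1\,\CC\psi$ are not both zero, and set
\[
\tilde v_0:=\big(v_0\cos2L\omega-v_1\,\omega\sin2L\omega\big)\,\CC\psi,\qquad
\tilde v_1:=\Big(v_0\frac{\sin2L\omega}\omega+v_1\cos2L\omega\Big)\,\CC\psi .
\]
These functions belong to $L^2(\mu)$. They are not both zero, since the trigonometric coefficient matrix has determinant one. Let $\varphi\in C_c^\infty(-L,L)$ be even. Using $\chi=(\psi*\varphi)(\cdot-2L)$ in \eqref{eq:duhamel} gives $(\tilde v_1,\CC\varphi)=0$, and using its derivative gives $(\tilde v_0,\CC\varphi)=0$. As $\CC$ annihilates odd functions, \eqref{eq:W} follows.
\end{proof}

Putting everything together, we arrive at our main theorem.

\begin{theorem}[Characterization of switching sequences]
\label{th:main}
Let $T>0$, let $A\ge0$ be self-adjoint, and let $0\ne b\in D(A^\sigma)^*$ with $0\le\sigma<1$. Then every switching sequence of \eqref{eq:P} satisfies $\sum_k(T-t_k)<\infty$, and the following statements are equivalent:
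\begin{enumerate}[label=\roman*)]
\item Every terminal sequence with $\sum_k(T-t_k)<\infty$ is a switching sequence.
\item There is $\tau_0>0$ such that the wave equation \eqref{eq:wave} is not approximately controllable in time $\tau_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bang}, switching sequences correspond to the realizable null sequences in $(0,T)$. These are summable by Lemma~\ref{lem:basic}. Statement i) is equivalent to \eqref{eq:W} by Theorem~\ref{th:summable}, and statement ii) is equivalent to \eqref{eq:W} by Lemma~\ref{lem:wave}.
\end{proof}

Statement ii) can be checked without any knowledge of the eigenvalues. Let $\Omega\subset\R^d$, $d\ge1$, be a bounded, connected Lipschitz domain with outer normal $\mathbf n$. Let $\kappa\colon\overline\Omega\to\R^{d\times d}$ be symmetric, uniformly positive definite, and Lipschitz, and let $0\le\alpha\in L^\infty(\partial\Omega)$. We consider \eqref{eq:P} in $H=L^2(\Omega)$ with the state equation
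\begin{equation}
\label{eq:heat}
\begin{aligned}
\partial_ty-\nabla\cdot(\kappa\nabla y)&=u(t)\,g_\Omega&&\text{in }(0,T)\times\Omega,\\
\kappa\nabla y\cdot\mathbf n+\alpha y&=u(t)\,g_{\partial\Omega}&&\text{on }(0,T)\times\partial\Omega,\\
y&=0&&\text{on }\{0\}\times\Omega .
\end{aligned}
\end{equation}

\begin{corollary}[Heat equation in any dimension]
\label{cor:heat}
Let $g_\Omega\in L^2(\Omega)$ and $g_{\partial\Omega}\in L^2(\partial\Omega)$ not both be zero, and suppose that $g_\Omega$ vanishes a.e.\ on an open ball $B\subset\Omega$. Then a terminal sequence is a switching sequence for \eqref{eq:heat} if and only if $\sum_k(T-t_k)<\infty$.
\end{corollary}

\begin{proof}
The operator $A$ has compact resolvent and form domain $H^1(\Omega)$. The actuator
\[
\langle b,\chi\rangle=\int_\Omega g_\Omega\,\chi+\int_{\partial\Omega}g_{\partial\Omega}\,\chi
\]
is a nonzero element of $H^1(\Omega)^*=D(A^{1/2})^*$. Its projection $\phi\in H_b$ onto some eigenspace of $A$ is therefore nonzero. By unique continuation for elliptic operators with Lipschitz coefficients \cite{GarofaloLin}, the eigenfunction $\phi$ does not vanish identically on $B$. Choose $\chi\in C_c^\infty(B)$ with $(\chi,\phi)_H\ne0$, and let $v\ne0$ be the orthogonal projection of $\chi$ onto $H_b$.

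By finite speed of propagation, there is $L>0$ such that $\cos(\tau\sqrt A)\chi\in H^1(\Omega)$ has compact support in $B$ for $|\tau|<L$. For all $\varphi\in C_c^\infty(-L,L)$, we conclude that
\[
(v,\CC\varphi)=\int_{-L}^L\varphi(\tau)\,\big\langle b,\cos(\tau\sqrt A)\chi\big\rangle\dd\tau=0 .
\]
So \eqref{eq:W} holds, and the claim follows from Lemma~\ref{lem:wave} and Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
The problem in \cite{Christof} is the case $\Omega=(0,1)$, $\kappa=1$, $\alpha=0$, $g_\Omega=0$, $g_{\partial\Omega}(0)=0$, $g_{\partial\Omega}(1)=1$, in which $H_b=L^2(0,1)$. The assumption on $g_\Omega$ cannot simply be dropped. If $g_{\partial\Omega}=0$ and $g_\Omega$ lies in the range of $\e^{-A}$, then every $f_w$ is holomorphic near $s=0$, and there is no switching sequence at all.
\end{remark}

A chattering control does not have bounded variation. Theorem~\ref{th:main} tells us how much regularity survives.

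\begin{corollary}[Sharp Sobolev regularity]
\label{cor:sobolev}
In the setting of Theorem~\ref{th:main}, let $y_d\in H_b$ have positive optimal value. Then $\bar u\in H^\theta(0,T)$ for all $\theta\in(0,1/4)$. If the equivalent statements of the theorem hold, then there is such a $y_d$ with $\bar u\notin H^{1/4}(0,T)$.
\end{corollary}

\begin{proof}
By \eqref{eq:sum}, at most $C/r$ switching points lie in $(0,T-r]$. Taking $r=\sqrt h$, we see that the set of $t\in(0,T-h)$ with $\bar u(t+h)\ne\bar u(t)$ has measure at most $C\sqrt h$. The squared Slobodeckij seminorm of order $\theta$ is thus bounded by $C\int_0^Th^{-1/2-2\theta}\dd h$, which is finite for $\theta<1/4$.

For the second assertion, take the terminal sequence with $t_k-t_{k-1}=c\,(k\ln k)^{-2}$ for $k\ge2$ and a small $c>0$. It satisfies \eqref{eq:sum} and is hence a switching sequence. The two intervals adjacent to $t_k$ contribute at least a fixed multiple of $(t_{k+1}-t_k)^{1/2}$ to the squared seminorm of order $1/4$. The sum of these contributions diverges.
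\end{proof}

Finally, we state the consequence of Section~\ref{sec:5} for \eqref{eq:P}.

\begin{theorem}[Critical switching rate for sparse spectra]
\label{th:higher}
In the setting of Theorem~\ref{th:main}, suppose that $H$ has an orthonormal basis of eigenvectors $\phi_n$ of $A$ with eigenvalues $\lambda_1<\lambda_2<\ldots$, where $\lambda_n/n^a\to\Lambda\in(0,\infty)$ and $a>2$. Set $b_n:=\langle b,\phi_n\rangle$, let $c_a$ be given by \eqref{eq:ca}, and let $\{t_k\}_{k\in\N}$ be a terminal sequence.
\begin{enumerate}[label=\roman*)]
\item If $\liminf_kk^{a-1}(T-t_k)>c_a/\Lambda$, then it is not a switching sequence.
\item If $\limsup_kk^{a-1}(T-t_k)<c_a/\Lambda$ and \eqref{eq:regular} holds, then it is a switching sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
The measure $\mu$ has the form \eqref{eq:sparse}. We can thus combine Proposition~\ref{prop:bang} with Theorem~\ref{th:sparse}.
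\end{proof}

As an example, consider $\partial_ty+\partial_x^4y=0$ on $(0,1)$ with $\partial_xy=0$ at both ends, $\partial_x^3y(t,0)=0$, and $-\partial_x^3y(t,1)=u(t)$. Here $\lambda_n=\pi^4(n-1)^4$ and $b_n^2\in\{1,2\}$. A terminal sequence with $T-t_k\sim c\,k^{-3}$ is a switching sequence if
\[
c<\frac{81\sqrt3}{2048\,\pi^3},
\]
and it is not one if $c$ is larger than this number. For the second-order equations in Corollary~\ref{cor:heat}, it is a switching sequence for every $c>0$.

Our proofs use the self-adjointness of $A$ and the fact that there is only one control. We do not know whether the switching sequences of several controls can be prescribed independently, nor what happens at the critical constant in Theorem~\ref{th:higher}.

\end{document}
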